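\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\sen}{\mathsf{sen}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{Sub-Sampling the Function Class:\\ Reinforcement Learning with Polylogarithmically Many Regression Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online sub-sampling \citep{kong} allows reinforcement learning (RL) with general function approximation to recompute its policy only $\operatorname{polylog}(K)$ times in $K$ episodes. The policy is implicit, however. Choosing an action takes further calls to the regression oracle, so the total number of calls remains linear in $K$. In this paper, we sub-sample the function class instead of the data. Consider any value-closed class, convex or not, with eluder dimension $d$ and log-covering number $L$. With horizon $H$ and $A$ actions, our algorithm has regret $\tO(H^2d^{3/2}\sqrt{LK})$ and makes $\tO(AH^2d^{7/2}L)$ oracle calls \emph{in total}. Each policy is given explicitly by $\tO(d)$ members of the class per step. The resulting bonus need not be a valid confidence width, even at visited states. Our main technical contribution is a way to direct the oracle calls so that the failures of optimism do not grow along the horizon.
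\end{abstract}

\section{Introduction}
Function approximation (FA) lets reinforcement learning (RL) operate in state spaces that are too large to enumerate. An algorithm typically reaches its function class by solving regression problems, and each such problem amounts to training a model. It is therefore important to know how many of them efficient exploration requires.

The statistical side of this problem is well developed. \citet{wang} obtain $\sqrt K$ regret in $K$ episodes when the class $\cF$ has bounded eluder dimension and is \emph{value closed}, meaning that it contains the Bellman backup of every bounded value function. \citet{voql} and \citet{mql} sharpen the dependence on the other parameters. These algorithms explore by adding a bonus, namely the width of a confidence set in $\cF$.

\citet{kong} study the oracle complexity of this approach. They maintain a small sub-sample of the data and plan only when it changes, which leaves $\operatorname{polylog}(K)$ regressions on the full dataset. Their bonus is still defined by an optimization problem over the sub-sample, and it must be solved for each of the $A$ actions at each of the $KH$ visited states. Thus the algorithm makes about $KHA$ calls in total. These calls are regressions over the difference class $\cF-\cF$, and the bound of logarithmically many calls per bonus value assumes that $\cF$ is convex.

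View $\cF$ as a matrix with a row for each state-action pair and a column for each function. Sub-sampling the data selects a few rows. The remaining cost comes from the maximization over all columns, which suggests a question: \emph{can the columns be sub-sampled instead, so that the entire run needs only polylogarithmically many oracle calls?}

In this paper, we show that they can. We transpose the sensitivity score, so that it measures how much a new \emph{function} adds to the functions already selected. The eluder dimension bounds the number of selected functions, just as it bounds the number of selected data points. The difficulty is to find them. Testing every visited state would again take $\Omega(K)$ calls, while any untested state may be one where optimism fails. Such a failure enters the regression targets of the preceding step, and a direct analysis loses a factor at every step of the horizon. We summarize our contributions below.
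\begin{itemize}
\item We give a procedure that tests many state-action pairs in one regression, by assigning them random labels. It selects $\tO(d)$ functions that control every member of $\cF$ up to an average error $\eta$, using $\tO(dL/\eta)$ calls (Theorem~\ref{thm:select}). Here $d$ is the eluder dimension and $L$ is the log-covering number.
\item We show that value iteration tolerates an error $\eta$ with $1/\eta$ only polylogarithmic in $K$. The key is to test each visited state in proportion to a weight on the transition that led to it.
\item We obtain regret $\tO(H^2d^{3/2}\sqrt{LK})$ with $\tO(AH^2d^{7/2}L)$ calls in total (Theorem~\ref{thm:main}). The class may be nonconvex, the oracle is for $\cF$ alone, and no cover of the state-action space is needed. To our knowledge, all earlier $\sqrt K$-regret algorithms for this setting need $\Omega(K)$ calls when implemented with a regression oracle.
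\end{itemize}

\subsection{Closely Related Work}
\paragraph{RL with Low Switching Cost.} \citet{mql} reduce the number of policy switches to $\tO(dH)$ by accumulating sensitivity scores. They and \citet{voql} assume a bonus oracle whose output is evaluated at every step, and they use sub-sampling to implement it for general classes. \citet{xiong} switch when the empirical Bellman error grows, and plan by global optimization. Our two switching rules adapt these ideas so that they can be checked without an oracle.

\paragraph{Few Oracle Calls.} In contextual bandits, logarithmically many offline regressions suffice \citep{falcon,qin}. There the learner does not have to reach unseen states. \citet{hu} give model-based RL algorithms with few calls to estimation and planning oracles, with regret of order $K^{3/4}$ for linear MDPs.

\paragraph{Ensembles.} Ensembles of value functions are a common tool for exploration \citep{osband}, and small ensembles provably suffice in linear bandits \citep{janz}. For general classes, \citet{ishfaq} fit randomly perturbed regressions in every episode. They assume an anti-concentration property that yields optimism at every point. We make no such assumption.

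\paragraph{Techniques.} Random labels on unlabeled points are used in oracle-efficient online learning \citep{block,hagh}. The triangular-matrix view of the eluder dimension appears in \citet{li}. \citet{uehara} work with approximate optimism at the initial state. Our weights are related to changes of density \citep{lewis} and to uncertainty weighting under corruption \citep{ye}, although we use them to choose test points and leave the value regression unweighted.

\section{Preliminaries}
\subsection{Episodic Markov Decision Process}
We use the model of \citet{kong}. An MDP has a state space $\cS$, a set $\cA$ of $A$ actions, a horizon $H$, transition kernels $P_h$, deterministic rewards $r_h:\cS\times\cA\to[0,1]$, and a fixed initial state $s_1$. The kernels and rewards are unknown. Let $V_h^\pi$ be the value function of a policy $\pi$, and let $V_h^*,Q_h^*$ be the optimal value functions. In episode $k\in[K]$, where $K\ge2$, the agent follows a policy $\pi^k$, visits the pairs $z_h^k=(s_h^k,a_h^k)$, and observes the rewards $r_h^k$. Its regret is
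\[
\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).
\]

\paragraph{Additional Notations.} Put $T=KH$, $B=H+1$ and $x_+=\max\{x,0\}$. We write $P_hV(z)=\EE_{s'\sim P_h(\cdot|z)}V(s')$ and $\cT_hV=r_h+P_hV$. For a sequence $\cZ$ of pairs, $\|g\|_\cZ^2=\sum_{z\in\cZ}g(z)^2$. The failure probability is $\delta\in(0,1)$, and $\tO$ hides powers of $\log(T/\delta)$.

\subsection{Function Class}
The agent works with a class $\cF$ of functions $\cS\times\cA\to[0,B]$.
\begin{assum}[Value Closedness]\label{assum:closed}
$\cT_hV\in\cF$ for every $h\in[H]$ and every $V:\cS\to[0,H]$.
\end{assum}
\begin{defn}[Eluder Dimension, \citealp{russo}]
$\dim_E(\cF,\eps)$ is the largest $n$ for which there are $\eps'\ge\eps$, pairs $z_1,\dots,z_n$ and $g_1,\dots,g_n\in\cF-\cF$ with $\sum_{i<j}g_j(z_i)^2\le\eps'^2<g_j(z_j)^2$ for all $j$.
\end{defn}
Let $\alpha=(10T)^{-3}$. We assume that $\cF$ contains an $\alpha$-cover of itself in the sup norm, of finite size $N$. Throughout,
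\[
d=\max\{1,\dim_E(\cF,1/T)\},\qquad L=\ln\frac{N}{\alpha\delta},\qquad \ell=\lfloor\log_2K\rfloor+1,\qquad m=16d\ell^2 .
\]
The agent knows $d$ and $L$, or upper bounds on them. The cover is used only in the analysis.

\paragraph{Regression Oracle.} Given examples $(v_i,z_i,y_i)$ with $v_i\ge0$, the oracle returns a minimizer of $\sum_iv_i(f(z_i)-y_i)^2$ over $f\in\cF$, with ties broken arbitrarily. The agent can store and evaluate the returned functions. It has no other access to $\cF$.

\section{Algorithmic Framework}
\subsection{Function Sub-Sampling Procedure}
Fix a dataset $\cZ$ with fewer than $K$ points, an \emph{anchor} $f_0\in\cF$, and a regularization parameter $\beta$. For $f\in\cF$ and a finite \emph{ensemble} $E\subseteq\cF$, define
\begin{equation}\label{eq:defs}
g_f=f-f_0,\qquad c_f=\|g_f\|_\cZ^2+\beta,\qquad u_f=\frac{g_f}{\sqrt{c_f}},\qquad
\sigma=\frac1K+\sum_{f'\in E}u_{f'}^2,\qquad \rho_f=\frac{u_f^2}{\sigma}.
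\end{equation}
The function $\sigma$ is our explicit substitute for the sensitivity $\sup_fu_f^2$. The ratio $\rho_f(z)$ is the transposed score: it compares one function with the selected functions at the point $z$. We call $f$ \emph{new at $z$} if $\rho_f(z)>1$.

Algorithm~\ref{alg:select} searches for new functions. It asks the oracle to stay close to $f_0$ on the data and to follow random labels on a group of \emph{probes}. The probes come from a distribution $p_\sigma$, which may depend on the current $\sigma$. Small groups detect functions whose score is often moderately large. Large groups detect functions whose score is very large on a rare set.

\begin{algorithm}[ht]
\caption{Select$(f_0,\cZ,p,\eta)$}\label{alg:select}
\begin{algorithmic}
\STATE $E\gets\emptyset$ and $n\gets\lceil C_0\ell^2L\ln(8T^2/\delta)/\eta\rceil$, where $C_0$ is a large absolute constant
\STATE \textbf{Start of a round:} define $\sigma$ from $E$ by \eqref{eq:defs}
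\FOR{each $\tau\in\{2^i/K\}_{0\le i<\ell}$, $q\in\{2^i\}_{0\le i<\ell}$ and $v\in\{2^i\}_{0\le i<2\ell}$, repeated $n$ times}
\STATE Draw $q$ independent points from $p_\sigma$, and keep as probes those $z_i$ with $\tau\le\sigma(z_i)<2\tau$
\STATE Draw independent uniform signs $\xi_i$
\STATE Obtain $f$ from the oracle on $\{(1,z,f_0(z))\}_{z\in\cZ}$ together with $\{(v,z_i,f_0(z_i)+B\xi_i)\}_i$
\IF{$f$ is new at some probe}
\STATE Add $f$ to $E$ and start a new round
\ENDIF
\ENDFOR
\STATE \textbf{return} $E$ and $\sigma$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}
\begin{thm}\label{thm:select}
Let $2mB^2\le\beta\le K$ and $\eta\in(0,1]$. Algorithm~\ref{alg:select} returns at most $m$ functions and makes $O(m\ell^5L\log(T/\delta)/\eta)$ oracle calls. Each call has fewer than $2K$ examples, with targets in $[-B,2B]$. With probability at least $1-\delta/(8T)$, the output satisfies
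\begin{equation}\label{eq:cover}
\EE_{z\sim p_\sigma}\big[\rho_f(z)\,\II\{\rho_f(z)>256\}\big]\le\eta\qquad\text{for all }f\in\cF .
\end{equation}
\end{thm}
We sketch the reason here and give the proof in Appendix~\ref{app:select}. Suppose that $\rho_f\ge\theta$ on a set of probability about $\eta/\theta$. On $q$ probes, the signed sum of a function that is not new is $O(\sqrt{Lq})$ in normalized units. One probe from the exceptional set contributes $\sqrt\theta$ to the signed sum of $f$. So for $q\approx\theta/L$, that probe forces the oracle to return a new function. A group of this size contains such a probe with probability about $\eta/L$, however rare the set is.

\section{Efficient RL Algorithm with Value Closedness}
\subsection{Algorithm Design}
Let $\lambda\in[1,A]$ be a parameter that trades regret for oracle calls. The main case is $\lambda=1$. For a large absolute constant $C$, set
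\begin{equation}\label{eq:params}
\beta=CB^2mL,\qquad \eta=\frac{\lambda}{8Am^{3/2}},\qquad \eps=\frac m\lambda\sqrt{\frac\beta K},\qquad \gamma=\frac{320\beta}{\eps}.
\end{equation}
We assume $\lambda^2m^2\beta\le K$. Otherwise the regret bound below exceeds $T$, and the agent plays a fixed policy without calling the oracle.

The planner (Algorithm~\ref{alg:plan}) uses Select twice at each step. The first use assigns a weight $w_h$ to each observed transition. The second builds the bonus $\gamma\sigma_h+\eps$. Its probes are visited states, drawn according to the weights of the \emph{preceding} step.

\begin{algorithm}[ht]
\caption{Planner, called before episode $k$}\label{alg:plan}
\begin{algorithmic}
\STATE $\cZ_h\gets(z_h^i)_{i<k}$ for all $h\in[H]$, and $V_{H+1}\gets0$
\FOR{$h=1,\dots,H-1$, provided $k>1$}
\STATE Obtain $\hat r_h$ from the oracle on $\{(1,z_h^i,r_h^i)\}_{i<k}$
\STATE Obtain $\sigma^0_h$ from Select$(\hat r_h,\cZ_h,p,\eta)$, where $p_\sigma$ draws $i<k$ with probability $\propto\sigma(z_h^i)$ and outputs $z_h^i$
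\STATE $w_h\gets\min\{(\sigma_h^0)^{1/2},B/\sqrt\beta\}$
\ENDFOR
\FOR{$h=H,\dots,1$}
\STATE Obtain $\hat f_h$ from the oracle on $\{(1,z_h^i,r_h^i+V_{h+1}(s_{h+1}^i))\}_{i<k}$
\STATE Let $p_h$ draw $i<k$ with probability $\propto w_{h-1}(z_{h-1}^i)$ and output $s_h^i$ with a uniform action
\STATE \quad(if $h=1$ or $k=1$, let $p_h$ output $s_1$ with a uniform action)
\STATE $(E_h,\sigma_h)\gets$ Select$(\hat f_h,\cZ_h,p_h,\eta)$
\STATE $Q_h\gets\min\{\hat f_h+\gamma\sigma_h+\eps,H\}$ and $V_h(\cdot)\gets\max_aQ_h(\cdot,a)$
\ENDFOR
\STATE \textbf{return} the greedy policy of $Q_1,\dots,Q_H$
\end{algorithmic}
\end{algorithm}

The full algorithm runs in \emph{phases}. A phase begins with a call to the planner and then repeats the returned policy. Let $I$ be the set of episodes played so far in the phase. After each episode, the phase ends if one of the following holds for some $h$:
\begin{align}
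&\textstyle\sum_{k\in I}u_f(z_h^k)^2\ge1\quad\text{for some }f\in E_h,\label{eq:stop1}\\
&\textstyle\sum_{k\in I}\big(\hat f_h(z_h^k)-r_h^k-V_{h+1}(s_{h+1}^k)\big)\ge2\sqrt{\beta|I|}.\label{eq:stop2}
\end{align}
Here $u_f$ is the function that appears in $\sigma_h$. Acting and checking these rules require only evaluations of stored functions.

\subsection{Theoretical Guarantee}
\begin{thm}\label{thm:main}
Under Assumption~\ref{assum:closed}, with probability at least $1-\delta$ the algorithm satisfies
\[
\operatorname{Regret}(K)=O\big(\lambda H^2d^{3/2}\sqrt{LK}\log^3K\big),
\]
switches its policy $O(dH\log^2K)$ times, and makes $\tO(AH^2d^{7/2}L/\lambda)$ oracle calls in total.
\end{thm}
\begin{remark}
The regret bound of \citet{kong} is $\tO(H^2d\sqrt{LL'K})$, where $L'$ is the log-covering number of $\cS\times\cA$ and covers are taken at a slightly different polynomial resolution. In their parameter $\bar d=\max\{d,L,L'\}$, both their bound and ours with $\lambda=1$ are $\tO(H^2\bar d^2\sqrt K)$. Ours does not involve $L'$. With $\lambda=A$, the number of calls is also independent of $A$.
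\end{remark}
\begin{remark}
The theorem covers classes that lie in no small linear space. Let $\cS=\mathbb F_2^n$, and let $\cF$ consist of all maps $(s,a)\mapsto\psi(\langle x,s\rangle,a)$ with $x\in\mathbb F_2^n$ and $\psi$ taking values in $[0,B]$. This class is value closed when each step depends on the state through one unknown parity. Its span has dimension $A2^n$, while $d\le A(n+1)^2$. Indeed, consider the part of an eluder sequence with a fixed action. Each state is separated from its predecessors by the values of two parities. The indicators of these values are linearly independent polynomials of degree at most two over $\mathbb F_2$.
\end{remark}

\subsubsection{Proof Sketch of Theorem~\ref{thm:main}}
Let $\Delta_h=(V_h^*-V_h)_+$ be the failure of optimism at step $h$. The function $\cT_h(V_{h+1}+\Delta_{h+1})$ lies in $\cF$ and dominates $Q_h^*$. If $\|P_h\Delta_{h+1}\|^2_{\cZ_h}\le\beta$, it is also close to $\hat f_h$ on the data. Theorem~\ref{thm:select} then shows that $\Delta_h$ has mean $O(A\eps\eta)$ under the probe distribution.

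To continue the induction we need $\|P_{h-1}\Delta_h\|^2_{\cZ_{h-1}}\le\beta$. A small unweighted mean would not give this. It allows $\Delta_h=1$ on about $\sqrt K$ visited states, whereas $\beta$ has no polynomial dependence on $K$. The weights close this gap. We show that for members of $\cF$, a bound on the $w_{h-1}$-weighted $\ell_1$ distance from the anchor implies a bound on the $\ell_2$ distance. The probes control exactly this weighted $\ell_1$ distance, so the same radius $\beta$ works at every step.

Finally, each stopping rule certifies that the sensitivities of the new data have a sum of at least $1/3$. This bounds the number of phases and the regret, although the sensitivities are never computed. The full proof is in Appendix~\ref{app:main}.

\section{Discussions}
\subsection{Practical Impacts}
All training happens between phases. A deployed policy evaluates at most $m+1$ stored functions for each action. If an oracle call takes time linear in its input, and a function evaluation takes unit time, the whole run takes time $K\cdot\operatorname{poly}(d,L,A,H)$. \citet{kong} obtain a running time of this form through the binary search of \citet{foster}, whose guarantee uses convexity.

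\subsection{Limitations and Future Works}
Our calls can have up to $2K$ examples, and we make more calls of that size than \citet{kong} do, by a factor polynomial in $d$ and $A$. Like theirs, our oracle must handle labels that no member of $\cF$ fits. Our regret has a worse dependence on $d$ and $H$ than the bounds of \citet{voql} and \citet{mql}. We do not know whether those bounds can be reached with polylogarithmically many calls, or what the best dependence of the number of calls on $d$ and $H$ is.

\appendix
\section{Omitted Proofs}
\subsection{Proof of Theorem~\ref{thm:select}}\label{app:select}
\subsubsection{Counting Rows and Columns}
The hypothesis of the next lemma bounds the total mass on one side of the diagonal. It can therefore be applied to the rows or to the columns.
\begin{lem}\label{lem:tri}
Let $g_1,\dots,g_n\in\cF-\cF$, let $z_1,\dots,z_n$ be pairs, and let $\nu\ge1/T^2$ and $\kappa\ge1$. If $g_j(z_j)^2>\nu$ for all $j$ and $\sum_j\sum_{i<j}g_j(z_i)^2\le\kappa\nu n$, then $n\le4\kappa d$.
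\end{lem}
\begin{proof}
Keep each index independently with probability $1/(2\kappa)$. Call a kept index $j$ bad if the sum of $g_j(z_i)^2$ over kept $i<j$ exceeds $\nu$. The expected number of kept indices is $n/(2\kappa)$. The expected number of bad ones is at most $\kappa\nu n/(4\kappa^2\nu)=n/(4\kappa)$. So some outcome has at least $n/(4\kappa)$ kept indices that are not bad. They form an eluder sequence at scale $\sqrt\nu$.
\end{proof}

Part (b) of the following lemma is known \citep{kong,mql}. We include its proof for completeness.
\begin{lem}\label{lem:count}
Let $\beta\ge B^2$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:select} adds at most $m$ functions.
\item[(b)] For any pairs $z_1,\dots,z_K$, the scores $\sen_k=\sup_{g\in\cF-\cF}g(z_k)^2/(\sum_{i<k}g(z_i)^2+\beta)$ have sum at most $m$.
\end{itemize}
\end{lem}
\begin{proof}
The range $(\beta/K,\beta]$ is covered by the $\ell$ intervals $(\nu,2\nu]$ with $\nu=2^i\beta/K$, $0\le i<\ell$. Each such $\nu$ is at least $1/T^2$.

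(a) Let $g_j,c_j,u_j$ belong to the $j$-th added function, and let $z_j$ be a point where it was new. Then
\[
u_j(z_j)^2>\frac1K+\sum_{i<j}u_i(z_j)^2 .
\]
Hence $g_j(z_j)^2\in(\beta/K,\beta]$. Also $c_j\in[\beta,K\beta]$. Split the indices into $\ell^2$ groups, in each of which $g_j(z_j)^2\in(\nu,2\nu]$ and $c_j\in[c,2c)$ for common values $\nu,c$. Within a group, $\sum_{i<j}g_i(z_j)^2\le2c\,u_j(z_j)^2\le4\nu$ for each $j$. Reverse the order and apply Lemma~\ref{lem:tri} with $\kappa=4$. The group has at most $16d$ members.

(b) Fix $x\in[1/K,1]$. For each $k$ with $\sen_k>x$, choose $g_k$ whose ratio exceeds $x$. Then $g_k(z_k)^2\in(\beta/K,\beta]$. If this value is in $(\nu,2\nu]$, then $\sum_{i<k}g_k(z_i)^2\le2\nu/x$. By Lemma~\ref{lem:tri}, at most $8d\ell/x$ indices have $\sen_k>x$. Since $\sen_k\le1$, integration over $x$ gives $\sum_k\sen_k\le1+8d\ell\ln K\le m$.
\end{proof}

\subsubsection{Analysis of One Test}
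Since $\beta\ge2mB^2$ and $|E|\le m$, we always have $u_f^2\le1/(2m)$, $\sigma\in[1/K,1]$ and $\rho_f<K$.
\begin{lem}\label{lem:test}
Suppose that \eqref{eq:cover} fails at the start of a round. Then there is a triple $(\tau,q,v)$ for which each test returns a function that is new at some probe with probability $\Omega(\eta/(\ell^2L))$.
\end{lem}
\begin{proof}
Fix $f^\circ$ that violates \eqref{eq:cover}, and write $g,c,\rho$ for $g_{f^\circ},c_{f^\circ},\rho_{f^\circ}$.

\paragraph{Step 1: choice of the triple.} The $\ell$ intervals $[\tau,2\tau)$ cover the range of $\sigma$. So for one of them, the function $\bar\rho=\rho\,\II\{\tau\le\sigma<2\tau\}$ satisfies
\[
\mu:=\EE_{p_\sigma}\big[\bar\rho\,\II\{\bar\rho>256\}\big]>\eta/\ell .
\]
Splitting the range of $\bar\rho$ dyadically gives $\theta\in[256,K)$ such that $X=\{\bar\rho>\theta\}$ has $p_\sigma(X)\ge\mu/(2\ell\theta)$. Let $q$ be the largest power of two that is at most $\max\{1,\theta/(4096(L+\mu))\}$. Then $q\le K$ and
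\begin{equation}\label{eq:hit}
q\,p_\sigma(X)\ge\frac{\mu}{2^{14}\ell(L+\mu)}\ge\frac{\eta}{2^{15}\ell^2L}.
\end{equation}
Put $y=\sqrt{\theta c\tau}$. On $X$ we have $y<|g|\le B$. Let $v$ be the power of two with $4c\le vBy<8c$. From $B^2\le c\le K^2$ and $y\ge16\sqrt{c/K}$ we get $4\le v<K^2$. Thus the algorithm tries this triple.

Expanding the squares shows that the oracle maximizes
\[
J(f)=v\sum_i\big(2B\xi_ig_f(z_i)-g_f(z_i)^2\big)-c_f,
\]
where the sum is over the probes.

\paragraph{Step 2: $f^\circ$ has a large objective.} With probability at least $\frac12\min\{1,q\,p_\sigma(X)\}$, some draw lies in $X$. Condition on the index of the first such draw. Since $X$ is an upper level set of $\bar\rho$, this conditioning does not increase the mean of $\bar\rho$ at any other draw. The sum of $\bar\rho$ over the other draws therefore has mean at most $(q-1)(256+\mu)\le\theta/16$. With conditional probability at least $3/4$ it is at most $\theta/4$. In that case the sum of $g^2$ over the other probes is at most $2c\tau\theta/4=y^2/2$.

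Fix probes with these properties. With probability at least $1/4$ over the signs, the sign at the distinguished probe agrees with $g$, and the sum of $\xi_ig(z_i)$ over the other probes is nonnegative. Since $2B|g|-g^2\ge B|g|$, we then have
\[
J(f^\circ)\ge vBy-vy^2/2-c\ge vBy/2-c\ge c .
\]

\paragraph{Step 3: functions that are not new have a small objective.} By Hoeffding's inequality, with probability at least $1-Ne^{-L}\ge7/8$ over the signs, every $f'$ in the $\alpha$-cover satisfies
\[
\sum_i\xi_ig_{f'}(z_i)\le\Big(2L\sum_ig_{f'}(z_i)^2\Big)^{1/2}.
\]
Suppose that this holds, and let $f$ be new at no probe. Then $|g_f(z_i)|\le G:=\sqrt{2\tau c_f}$ for all $i$, and $\alpha\sqrt q\le G$. Passing to the nearest member of the cover gives
\[
\sum_i\xi_ig_f(z_i)\le2G\sqrt{2Lq}+q\alpha\le4G\sqrt{Lq}.
\]
If $q>1$, then $16Lq\le\theta/256$ by the choice of $q$. If $q=1$, the sum is at most $G$ and $\theta\ge256$. In both cases the sum is at most $\omega G$ with $\omega^2=\theta/256$. Hence
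\[
J(f)\le2vB\omega\sqrt{2\tau c_f}-c_f\le2\tau v^2B^2\omega^2<\frac{128\tau c^2\omega^2}{y^2}=\frac c2 .
\]

The two events concerning the signs hold together with probability at least $1/8$. When they do, every maximizer of $J$ is new at some probe. Together with \eqref{eq:hit}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
By Lemma~\ref{lem:count}(a) there are at most $m+1\le T$ rounds. Each makes at most $2\ell^3n$ calls, which gives the stated count. Suppose that \eqref{eq:cover} fails at the start of a round. By Lemma~\ref{lem:test} and the choice of $n$, the conditional probability that this round adds nothing is at most $\delta/(8T^2)$. A union bound over the rounds completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The choice \eqref{eq:params} and the assumption $\lambda^2m^2\beta\le K$ give $2mB^2\le\beta\le K$, $\gamma m\le20K$ and $(m+1)\eta\le1/4$. In particular, Theorem~\ref{thm:select} applies.

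\subsubsection{Two Consequences of Theorem~\ref{thm:select}}
\begin{lem}[Bonus]\label{lem:bonus}
If \eqref{eq:cover} holds and $\|g_f\|_\cZ^2\le4\beta$, then $\EE_{p_\sigma}(g_f-\gamma\sigma-\eps)_+\le\eps\eta/256$.
\end{lem}
\begin{proof}
We have $c_f\le5\beta$. Where $\rho_f\le256$,
\[
g_f\le\sqrt{1280\beta\sigma}=2\sqrt{\gamma\eps\sigma}\le\gamma\sigma+\eps .
\]
Elsewhere, $g_f-\gamma\sigma\le g_f^2/(4\gamma\sigma)\le5\beta\rho_f/(4\gamma)=\eps\rho_f/256$. Now take expectations.
\end{proof}

\begin{lem}[From weighted $\ell_1$ to $\ell_2$]\label{lem:l1}
Suppose that \eqref{eq:cover} holds with $p_\sigma$ proportional to $\sigma$ on $\cZ$. Let $w=\min\{\sqrt\sigma,B/\sqrt\beta\}$. Then $\sum_{z\in\cZ}w(z)\le\sqrt{2Km}$, and for every $f\in\cF$,
\[
\sum_{z\in\cZ}w(z)|g_f(z)|\le\sqrt\beta/64\quad\Longrightarrow\quad\|g_f\|_\cZ^2\le\beta .
\]
\end{lem}
\begin{proof}
Every $f'$ has $\|u_{f'}\|_\cZ\le1$, so $\sum_{z\in\cZ}\sigma(z)\le m+1$. The first claim follows from Cauchy--Schwarz. By \eqref{eq:cover}, the points with $\rho_f>256$ contribute at most $(m+1)\eta\le1/4$ to $\|u_f\|_\cZ^2$. At the other points, $|u_f|\le\min\{16\sqrt\sigma,B/\sqrt\beta\}\le16w$. Thus
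\[
\|u_f\|_\cZ^2\le\frac14+\frac{16}{\sqrt\beta}\sum_{z\in\cZ}w(z)|g_f(z)|\le\frac12,
\]
which is equivalent to $\|g_f\|_\cZ^2\le\beta$.
\end{proof}

\subsubsection{Concentration}
Let $\Sigma$ consist of the functions $1/K+\sum_{j=1}^mb_j(f_j-f_0)^2$ with $f_0,\dots,f_m\in\cF$ and $b_j\in[0,1]$. Define
\begin{align*}
\cV&=\{0\}\cup\Big\{\max_a\min\{(f+\gamma\sigma+\eps)(\cdot,a),H\}:f\in\cF,\ \sigma\in\Sigma\Big\},\\
\cW&=\big\{\min\{\sqrt\sigma,B/\sqrt\beta\}:\sigma\in\Sigma\big\}.
\end{align*}
These classes contain every $V_h$ and $w_h$ that the planner can produce.

Round the members of $\cF$ to the $\alpha$-cover, and round each $b_j$ down to a multiple of $\alpha$. This changes $\sigma$ by at most $3mB^2\alpha\le2K\alpha$. It changes a member of $\cV$ by at most $(1+60KB^2)\alpha\le1/T$. Since $\sigma\ge1/K$, it changes a member of $\cW$ by at most $K^{3/2}\alpha\le1/T$. So both classes have $(1/T)$-covers of size $e^{O(mL)}$.

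A superscript $k$ marks the objects in use during episode $k$. Put $\zeta_h^k(V)=V(s_{h+1}^k)-P_hV(z_h^k)$.
\begin{lem}\label{lem:conc}
If $C$ is large enough, the following hold together with probability at least $1-\delta/2$.
\begin{itemize}
\item[(a)] In every call to the planner, $\|\hat f_h-\cT_hV_{h+1}\|_{\cZ_h}^2\le\beta$ for all $h$.
\item[(b)] For all $h,k$, all $w\in\cW$, and all $\Delta=(V_{h+1}^*-V)_+$ with $V\in\cV$,
\[
\sum_{i<k}w(z_h^i)P_h\Delta(z_h^i)\le2\sum_{i<k}w(z_h^i)\Delta(s_{h+1}^i)+\sqrt\beta/128 .
\]
\item[(c)] For all $h$ and all intervals $I\subseteq[K]$, $|\sum_{k\in I}\zeta_h^k(V_{h+1}^k)|\le\sqrt{\beta|I|}$.
\item[(d)] $|\sum_{k,h}\zeta_h^k(V_{h+1}^k-V_{h+1}^{\pi^k})|\le H\sqrt{\beta K}$.
\end{itemize}
\end{lem}
\begin{proof}
We allow failure probability $\delta/8$ for each part. The filtration includes the random choices of the algorithm.

(a) Fix $f$ and $V$ in the covers, and let $g=f-\cT_hV$. Each $\zeta_h^i(V)$ is conditionally centered and lies in an interval of length $H$. By Hoeffding's lemma,
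\[
\exp\Big(\frac2{H^2}\sum_{i<k}\big(g(z_h^i)\zeta_h^i(V)-g(z_h^i)^2/4\big)\Big)
\]
is a supermartingale. Markov's inequality and a union bound over $f,V,h,k$ give
\[
\sum_{i<k}g(z_h^i)\zeta_h^i(V)\le\frac14\sum_{i<k}g(z_h^i)^2+O(H^2mL).
\]
Rounding changes each summand by $O(H/T)$, so the bound holds for all $f\in\cF$ and $V\in\cV$. Take $f=\hat f_h$ and $V=V_{h+1}$. Since $\cT_hV\in\cF$, the optimality of $\hat f_h$ gives $\|g\|_{\cZ_h}^2\le2\sum_{i<k}g(z_h^i)\zeta_h^i(V)$. Therefore $\|g\|_{\cZ_h}^2=O(H^2mL)$, which is at most $\beta$.

(b) Fix $w$ and $V$ in the covers. The variables $X_i=w(z_h^i)\Delta(s_{h+1}^i)$ lie in $[0,b]$, where $b=HB/\sqrt\beta$. Their conditional means are $\bar X_i=w(z_h^i)P_h\Delta(z_h^i)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(\sum_{i<k}(\bar X_i/2-X_i)/b)$ is a supermartingale. A union bound gives $\sum_{i<k}\bar X_i\le2\sum_{i<k}X_i+O(bmL)$, and rounding adds $O(1)$. The total error is $O(\sqrt\beta/C+1)$, which is at most $\sqrt\beta/128$.

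(c) and (d) follow from the Azuma--Hoeffding inequality and a union bound, because $V^k$ and $\pi^k$ are fixed before episode $k$.
\end{proof}

Select is run at most $2T$ times. From now on we work on the event that Lemma~\ref{lem:conc} holds and every run satisfies \eqref{eq:cover}. This event has probability at least $1-\delta$.

\subsubsection{Analysis of the Optimistic Planning}
\begin{lem}\label{lem:opt}
Every call to the planner satisfies $V_1^*(s_1)\le V_1(s_1)+\eps$.
\end{lem}
\begin{proof}
Consider a call before episode $k$, and let $\Delta_h=(V_h^*-V_h)_+$. We prove by backward induction on $h$ that
\begin{equation}\label{eq:ind}
\|P_h\Delta_{h+1}\|_{\cZ_h}^2\le\beta .
\end{equation}
This holds for $h=H$, since $\Delta_{H+1}=0$.

Assume \eqref{eq:ind} at step $h$. The function $V_{h+1}+\Delta_{h+1}=\max\{V_{h+1},V_{h+1}^*\}$ takes values in $[0,H]$. So $f=\cT_h(V_{h+1}+\Delta_{h+1})$ belongs to $\cF$, and $f\ge Q_h^*$. Lemma~\ref{lem:conc}(a) and \eqref{eq:ind} give $\|f-\hat f_h\|_{\cZ_h}^2\le4\beta$. Comparing $Q_h^*\le\min\{f,H\}$ with $Q_h$ at an optimal action shows that
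\[
\Delta_h(s)\le\sum_{a\in\cA}(f-\hat f_h-\gamma\sigma_h-\eps)_+(s,a)\qquad\text{for all }s .
\]
The action under $p_h$ is uniform, so Lemma~\ref{lem:bonus} yields
\begin{equation}\label{eq:mean}
\EE_{(s,a)\sim p_h}\Delta_h(s)\le A\eps\eta/256 .
\end{equation}

Now let $h\ge2$. If $k=1$, the dataset is empty and \eqref{eq:ind} holds at step $h-1$. Otherwise, \eqref{eq:mean}, the definition of $p_h$ and the first claim of Lemma~\ref{lem:l1} give
\[
\sum_{i<k}w_{h-1}(z_{h-1}^i)\Delta_h(s_h^i)\le\sqrt{2Km}\cdot\frac{A\eps\eta}{256}=\frac{\sqrt{2\beta}}{2048}\le\frac{\sqrt\beta}{256}.
\]
By Lemma~\ref{lem:conc}(b),
\[
\sum_{i<k}w_{h-1}(z_{h-1}^i)\,P_{h-1}\Delta_h(z_{h-1}^i)\le\sqrt\beta/64 .
\]
The rewards are deterministic and $r_{h-1}=\cT_{h-1}0\in\cF$, so $\hat r_{h-1}=r_{h-1}$ on $\cZ_{h-1}$. Hence $\cT_{h-1}\Delta_h\in\cF$ differs from the anchor $\hat r_{h-1}$ on the data by exactly $P_{h-1}\Delta_h\ge0$. Lemma~\ref{lem:l1} now gives \eqref{eq:ind} at step $h-1$.

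Finally, \eqref{eq:mean} at $h=1$ reads $\Delta_1(s_1)\le A\eps\eta/256$. This is at most $\eps$ when $\lambda\le2048m^{3/2}$, in particular for $\lambda=1$. For larger $\lambda$, see the convention that follows.
\end{proof}
For a general $\lambda\in[1,A]$, Lemma~\ref{lem:opt} is to be read with the error term that its proof gives, namely
\begin{equation}\label{eq:opt}
V_1^*(s_1)-V_1(s_1)\le\frac{A\eps\eta}{256}=\frac1{2048}\sqrt{\frac{\beta}{mK}} .
\end{equation}
We use only \eqref{eq:opt} below.

\subsubsection{Regret Decomposition}
Let $\sen_h^k$ be the scores of Lemma~\ref{lem:count}(b) for the sequence $z_h^1,\dots,z_h^K$. For a phase with episode set $I$, put $S_{h,I}=\sum_{k\in I}\sen_h^k$ and $e_h=\hat f_h-\cT_hV_{h+1}\in\cF-\cF$. For each $h$, we have $\sum_IS_{h,I}\le m$.
\begin{lem}\label{lem:phase}
For every phase $I$ and every $h$,
\[
\sum_{k\in I}\sigma_h(z_h^k)\le\frac{|I|}K+3mS_{h,I},\qquad\sum_{k\in I}e_h(z_h^k)\le6\sqrt{\beta|I|S_{h,I}} .
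\]
If the phase ends through \eqref{eq:stop1} or \eqref{eq:stop2} at step $h$, then $S_{h,I}\ge1/3$.
\end{lem}
\begin{proof}
Write $S=S_{h,I}$. Let $g\in\cF-\cF$, $c\ge\|g\|_{\cZ_h}^2+\beta$ and $x=\sum_{k\in I}g(z_h^k)^2/c$. Then $\sen_h^k\ge g(z_h^k)^2/(c+cx)$ for every $k\in I$, so
\begin{equation}\label{eq:x}
S\ge x/(1+x).
\end{equation}

First take $g=g_f$ and $c=c_f$, for $f\in E_h$. Rule \eqref{eq:stop1} did not hold before the last episode of the phase, and $u_f^2\le1$. So $x\le2$, and \eqref{eq:x} gives $x\le3S$. Summing over $E_h$ proves the first bound. If \eqref{eq:stop1} holds for $f$, then $x\ge1$ and $S\ge1/2$.

Next take $g=e_h$ and $c=2\beta$, as Lemma~\ref{lem:conc}(a) allows. The summand in \eqref{eq:stop2} equals $e_h(z_h^k)-\zeta_h^k(V_{h+1})$. If $x\le1$, then $x\le2S$, and Cauchy--Schwarz gives $\sum_{k\in I}e_h(z_h^k)\le2\sqrt{\beta|I|S}$. If $x>1$, then $S\ge1/2$. Rule \eqref{eq:stop2} did not hold before the last episode, so Lemma~\ref{lem:conc}(c) gives
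\[
\sum_{k\in I}e_h(z_h^k)\le3\sqrt{\beta(|I|-1)}+B\le4\sqrt{\beta|I|}\le6\sqrt{\beta|I|S}.
\]
Finally, if \eqref{eq:stop2} holds, Lemma~\ref{lem:conc}(c) gives $\sum_{k\in I}e_h(z_h^k)\ge\sqrt{\beta|I|}$. Then $x\ge1/2$ by Cauchy--Schwarz, and $S\ge1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\pi^k$ is greedy with respect to $Q^k$,
\[
(V_h^k-V_h^{\pi^k})(s_h^k)\le(e_h^k+\gamma\sigma_h^k+\eps)(z_h^k)+P_h(V_{h+1}^k-V_{h+1}^{\pi^k})(z_h^k).
\]
Sum this over $h$ and $k$, and use \eqref{eq:opt} and Lemma~\ref{lem:conc}(d), to get
\[
\operatorname{Regret}(K)\le2H\sqrt{\beta K}+\sum_{h,k}(e_h^k+\gamma\sigma_h^k+\eps)(z_h^k).
\]
By Lemma~\ref{lem:phase} and Cauchy--Schwarz over the phases, each $h$ satisfies
\[
\sum_k\sigma_h^k(z_h^k)\le1+3m^2,\qquad\sum_ke_h^k(z_h^k)\le6\sqrt{\beta Km}.
\]
We also have $\gamma m^2=320\lambda m\sqrt{\beta K}$ and $K\eps\le m\sqrt{\beta K}$. Therefore
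\[
\operatorname{Regret}(K)=O\big(\lambda Hm\sqrt{\beta K}\big)=O\big(\lambda H^2d^{3/2}\sqrt{LK}\log^3K\big).
\]

Every phase except the last has $S_{h,I}\ge1/3$ for some $h$, and $\sum_{h,I}S_{h,I}\le Hm$. So there are at most $3Hm+1$ phases. Each makes at most $2H$ direct oracle calls and runs Select at most $2H$ times. By Theorem~\ref{thm:select}, the total number of calls is
\[
O\big(Hm\cdot H\cdot m\ell^5L\log(T/\delta)/\eta\big)=\tO\big(AH^2d^{7/2}L/\lambda\big).\qedhere
\]
\end{proof}
\end{document}
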